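# Cycle Selection in the Primal Algorithm for Submodular Flows: A Converse to the Cui–Fujishige Termination Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** W. Cui and S. Fujishige proved that the negative cycle method for submodular flows terminates if it selects minimum-mean cycles and breaks ties lexicographically. We prove a converse. Let cycles be ranked by a fixed function of their cost and number of arcs that is strictly increasing in the cost. If this function ever strictly prefers a cycle of larger mean, then on some instance with real data the method runs forever without meeting a tie and converges to a nonoptimal flow. Among such functions that are continuous, only increasing transforms of the mean guarantee termination. We also consider rankings by the multiset of arc costs. On networks in a normal form obtained by subdividing arcs, such a ranking admits a tie-breaking rule with an iteration bound depending only on the size of the graph if and only if it is a generalized mean. One generalized mean, within a factor of two of the usual one, gives a strongly polynomial number of iterations on all networks.

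## 1. Introduction

W. Cui and S. Fujishige [2] carried the minimum-mean cycle method of Goldberg and Tarjan [7] over to submodular flows. They showed that a minimum-mean cycle can be canceled without losing feasibility if it has the fewest arcs or is chosen lexicographically. With the lexicographic choice, the primal algorithm of Fujishige [5] and Zimmermann [16] becomes finite for arbitrary real data.

Later work obtained bounds from other methods. Zimmermann [17] gave a pseudo-polynomial minimum-ratio method, Wallacher and Zimmermann [14] a polynomial method, and Iwata, McCormick and Shigeno [8] strongly polynomial ones. McCormick, Ervolina and Zhou [10] explained why the analysis of [7] does not extend to submodular flows. Bad examples for particular rules go back to Ford and Fulkerson [4] and Zadeh [15].

In the present paper we ask how far the mean can be replaced by another measure of a cycle. We obtain three results.

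1. Let F(c,ℓ) be a function of the cost c and the number ℓ of arcs, strictly increasing in c. If F strictly reverses a single comparison of unequal means, the algorithm fails to terminate on some instance (Theorem 3.1). For example, c/ℓ^α guarantees termination only for α = 1. The statement is false for ordinary flows. We also show that the fewest-arcs choice of a minimum-mean cycle in [2] need not terminate.
2. For functions of the multiset of arc costs, and networks in a normal form, we determine exactly when some tie-breaking rule bounds the number of iterations by a function of the size of the graph. The value of a union of two multisets must lie between their values (Theorem 4.1).
3. One such function, the rounded mean, gives a strongly polynomial number of iterations with the tie-breaking rule of [2] (Theorem 4.2). The algorithms of [8] are faster. Our point is that a fixed ranking of the cycles suffices, without reference to capacities or earlier iterations.

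Our infinite executions imitate the Euclidean algorithm, as do known examples for the Ford–Fulkerson method [1, 18]. In those examples an adversary chooses the paths. Here every choice must be forced by a function about which almost nothing is assumed.

## 2. Definitions and Preliminaries

Let G = (V,A) be a directed graph without self-loops, with n = |V| and m = |A| ≥ 2. Let $\mathcal D\subseteq 2^V$ be a distributive lattice containing ∅ and V, and let f be a submodular function on $\mathcal D$ with f(∅) = 0. Its *base polyhedron* is

(2.1) $\quad B=\{b\in\mathbf R^V\mid b(X)\le f(X)\ (X\in\mathcal D),\ b(V)=f(V)\}.$

A *network* consists of G, B, lower and upper capacities $\underline c,\bar c:A\to\mathbf R$, and costs $\gamma:A\to\mathbf R$. A *submodular flow* is a function Φ on A with $\underline c\le\Phi\le\bar c$ and ∂Φ ∈ B, where ∂Φ(v) is the outflow minus the inflow at v. It is *optimal* if it minimizes $\sum_a\gamma(a)\Phi(a)$. The network is *ordinary* if B is a single point.

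For b ∈ B we call f(X) − b(X) the *slack* of X, and we call X *tight* if its slack is zero. The slack is nonnegative and submodular, so unions and intersections of tight sets are tight. For u ≠ v, the largest d with $b+d(\chi_v-\chi_u)\in B$, where $\chi_v$ is a unit vector, is

(2.2) $\quad \tilde c(b,u,v)=\min\{f(X)-b(X)\mid X\in\mathcal D,\ v\in X,\ u\notin X\},$

with min ∅ = +∞. The *auxiliary network* $N_\Phi$ has the following arcs:

- each a ∈ A with $\Phi(a)<\bar c(a)$, of cost γ(a) and capacity $\bar c(a)-\Phi(a)$;
- the reorientation ā of each a with $\Phi(a)>\underline c(a)$, of cost −γ(a) and capacity $\Phi(a)-\underline c(a)$;
- an *exchange arc* (u,v) of cost 0 and capacity $\tilde c(\partial\Phi,u,v)$, whenever this capacity is positive.

Arcs of the first two kinds are *residual arcs*.

By (2.2), two consecutive exchange arcs (u,v), (v,w) with u ≠ w can be replaced by (u,w), whose capacity is at least the smaller of theirs. Accordingly, a *cycle* means a simple directed circuit of $N_\Phi$ with no two consecutive exchange arcs. Its *length* is its number of arcs, its *mean* is its cost divided by its length, and it is *negative* if its cost is negative. A submodular flow is optimal if and only if there is no negative cycle [5, 16].

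To *cancel* a cycle Q, let d be the least capacity of its arcs, increase Φ(a) by d if a is on Q, and decrease it by d if ā is on Q. The cycle is *feasible* if the result is a submodular flow. Every cycle with at most one exchange arc is feasible.

A *criterion* F assigns to negative cycles values in a totally ordered set. The same F is used for all networks. We study the following algorithm.

(PA) Start from a given submodular flow. While a negative cycle exists, cancel one that minimizes F among the feasible negative cycles.

Fix a bijection π: V → {1,…,n}. The rule of Cui and Fujishige is the following.

(∗) Select a minimum-mean cycle each of whose arcs (v,w) has the least π(w) among the arcs that leave v and lie on minimum-mean cycles.

**Theorem 2.1** [2]. If Φ is not optimal, rule (∗) selects a feasible cycle. Repeating it reaches an optimal submodular flow in finitely many iterations.

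## 3. Selection by Cost and Length

In this section a criterion is a function F(c,ℓ) of the cost c < 0 and the length ℓ ≥ 2, **strictly increasing in c**. Nothing is assumed about its dependence on ℓ. Cost and length are the only information about the arc costs on a cycle that is unchanged when we pass to reduced costs.

We call F *divergent* if there is a graph with arc costs that has both of the following properties.

(a) For some real capacities, base polyhedron and initial flow, (PA) has exactly one execution. It is infinite and converges to a nonoptimal flow.

(b) For every positive integer U, there are capacities, a function f and an initial flow, all integral and of magnitude O(U), for which every execution takes at least U iterations.

Both constructions below reproduce the same process. A *state* is a vector $s\in\mathbf R^3_+$ with exactly one zero component $s_k$. With {i,j,k} = {1,2,3}, a *step* is

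(3.1) $\quad d=\min\{s_i,s_j\},\qquad (s_i,s_j,s_k):=(s_i-d,\ s_j-d,\ d).$

We start from (2, 2ξ, 0), where ξ > 0, and put σ = 2 + 2ξ. A step replaces the two positive components x, y by min{x,y} and |x − y|. Hence the process never ends if ξ is irrational, and it makes U steps if ξ = U. Each step lowers $s_1+s_2+s_3$ by d, so

(3.2) $\quad$ the sum of all step lengths d is at most σ.

**Lemma 3.1.** If F(c,ℓ) < F(2c,2ℓ) and F(c,ℓ) < F(3c,3ℓ) for some c and ℓ, then F is divergent.

Proof: Take three disjoint directed paths $W_i$ from $v_i$ to $u_i$ (i = 1,2,3), each with ℓ − 1 arcs and total cost c. Call their ends *terminals*. Add a separate directed circuit with 2ℓ arcs, cost 2c and initial flow zero. Every arc has capacities −3σ and 3σ. Let f = 0 on the lattice

(3.3) $\quad \mathcal D=\{X\subseteq V\mid u_k\in X\Rightarrow v_i,v_j\in X\ \text{ whenever }\{i,j,k\}=\{1,2,3\}\}.$

Every base vanishes on the nonterminals, so no exchange arc meets them and the flow on $W_i$ is a constant $t_i$. Put $s_k=t_k-t_i-t_j$, so that $-t_k=(s_i+s_j)/2$. The slacks of the sets $X\in\mathcal D$ are as follows.

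| Vertices $u_1,u_2,u_3$ in X | Slack of X |
|---|---|
| none | $-\sum_{v_i\in X}t_i$ |
| $u_k$ only | $s_k$ if $v_k\notin X$, and $-t_i-t_j$ if $v_k\in X$ |
| $u_i$ and $u_j$ only | $-t_k$ |
| all three | 0 |

Thus ∂Φ ∈ B if and only if s ≥ 0. Start with t = (−ξ, −1, −1−ξ), which gives s = (2, 2ξ, 0).

Consider any state, say with $s_3=0$. All $t_i$ are negative, so the only nonempty proper set of terminals that is tight is $X=\{v_1,v_2,u_3\}$. No exchange arc enters X. By (2.2) and the table, $(u_3,v_3)$ is an exchange arc of capacity $\min\{s_1,s_2\}$.

Let Q be a negative cycle other than the separate circuit. Put $e_i=1,-1$ or 0 according as Q traverses $W_i$ forward, backward or not at all. Negativity gives $e_1+e_2+e_3\ge1$. The paths $W_1,W_2$ leave X and $W_3$ enters it, so $e_1+e_2\le e_3$. Hence $e_3=1$ and $e_1+e_2\in\{0,1\}$.

Consecutive paths on Q are joined by one exchange arc. The cost and length of Q are therefore (c,ℓ), (2c,2ℓ) or (c,3ℓ). Since F(c,3ℓ) > F(3c,3ℓ), the unique minimizer of F is $W_3$ together with $(u_3,v_3)$. This cycle is feasible, and its residual arcs have capacity at least 2σ. Canceling it raises $t_3$ by $\min\{s_1,s_2\}$, which is step (3.1).

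For irrational ξ the flows converge by (3.2). The separate circuit is never canceled, so the limit is not optimal. Taking ξ = √2 gives (a), and taking ξ = U gives (b). □

A minimum-mean cycle with the fewest arcs is feasible [2, Theorem 3.2]. Selecting it amounts to ordering the pairs (c/ℓ, ℓ) lexicographically, and this criterion satisfies the hypothesis of Lemma 3.1. Taking ℓ = 2 and omitting the separate circuit, we get the following.

**Corollary 3.1.** There is a network with six vertices and three arcs, and an initial flow, for which canceling minimum-mean cycles with the fewest arcs never terminates.

The same execution obeys (∗) if each $u_k$ may use its own numbering, in which $v_k$ comes first. So Theorem 2.1 also needs the numbering π to be common to all vertices.

The next lemma deals with criteria that pass over short cycles of small mean.

**Lemma 3.2.** Let μ′ < μ < 0 and L ≥ 2. For every sufficiently large integer K, the criterion F is divergent provided that

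(3.4) $\quad F(\mu K,K)<F(\mu'L,L),$

(3.5) $\quad F(\mu K,K)<F(c,\ell)$ whenever $\mu<c/\ell<0$.

If L is even, (3.5) is needed only for ℓ ≤ K.

Proof: We construct an ordinary network. Define the *excess* of an auxiliary arc of cost x to be 1 + x/|μ|. A cycle has mean μ if its total excess is zero, and a larger mean if its total excess is positive.

Put δ = μ′/μ − 1 > 0. Choose an even integer J such that T = JL/2 satisfies δT > 2. Choose an integer D > δT, and let K > 6D + 3(T+1).

A *bridge* from x to y consists of an arc $(x,w_0)$ of cost |μ|, called its *gate*, followed by J *rings*. Ring j is a directed circuit through $w_{j-1}$ and $w_j$ with L arcs, each of cost μ′, and $w_J=y$. The part of ring j from $w_{j-1}$ to $w_j$ has ⌈L/2⌉ arcs for odd j and ⌊L/2⌋ arcs for even j. The rings are otherwise disjoint. Following their orientation, we pass from $w_0$ to $w_J$ in T arcs, and also from $w_J$ to $w_0$ in T arcs.

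For i = 1,2,3, *stage i* consists of a bridge from $x_i$ to $y_i$ and four *connectors*

$$z_{i-1}\to x_i,\qquad z_{i-1}\to y_i,\qquad x_i\to z_i,\qquad y_i\to z_i.$$

Each connector is a path of D arcs of cost 0. Add a *return path* from $z_3$ to $z_0$ with K − 6D − 3(T+1) arcs, and choose its cost so that its excess is

(3.6) $\quad E=3\delta T-2-6D<0.$

The gates have capacities 0 and 3σ, and their flows $s_1,s_2,s_3$ are initially 2, 2ξ, 0. All other arcs have capacities −3σ and 3σ and initial flow zero. Let B consist of the boundary of this flow.

Suppose that s is a state with $s_k=0$ and that all flows have absolute value at most σ. A ring arc has excess −δ and its reorientation has excess 2 + δ. A gate has excess 2 and its reorientation has excess 0. Consequently:

- A path across bridge i from $x_i$ to $y_i$ has excess at least 2 − δT, which is negative.
- A path across it from $y_i$ to $x_i$ exists only if i ≠ k, and has excess at least −δT.

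In each case equality holds for exactly one path, namely the one that follows the orientation of every ring.

We now list the cycles. A cycle {a,ā} has cost zero. A ring has cost μ′L and length L, and its reverse has positive cost. Any other cycle inside a stage uses at least two connectors and crosses the bridge at most once, so its excess is at least 2D − δT > 0.

Each remaining cycle uses the return path and all three stages. In each stage it uses two connectors and crosses the bridge at most once. If it traverses the return path backward, then that path and each stage contribute positive excess. If it traverses the return path forward, its excess is at least

(3.7) $\quad E+6D+(2-\delta T)-2\delta T=0.$

Equality holds for exactly one cycle Q. It uses gate k forward and the other two gates backward, and it has length K and cost μK.

Thus every negative cycle other than Q is a ring or has mean greater than μ. By (3.4) and (3.5), Q is the unique minimizer of F. If L is even, every path across a bridge has T + 1 arcs. Then no cycle is longer than K, and (3.5) is used only for ℓ ≤ K.

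Canceling Q performs step (3.1). By (3.2), all flows keep absolute value at most σ, so the argument applies at every step. For irrational ξ the flows converge, and the rings are still negative cycles at the limit. Taking ξ = √2 and ξ = U proves (a) and (b). □

Conditions (3.4) and (3.5) involve many values of F. We use Lemma 3.1 to obtain them from a single comparison.

**Theorem 3.1.** Let F(c,ℓ) be strictly increasing in c. If there are pairs with

(3.8) $\quad c_0/\ell_0>c_1/\ell_1\quad\text{and}\quad F(c_0,\ell_0)<F(c_1,\ell_1),$

then F is divergent.

Proof: Suppose that F is not divergent. For μ < 0, call K a *record for μ* if F(μK,K) ≤ F(μℓ,ℓ) for all ℓ with 2 ≤ ℓ ≤ K. The number 2 is a record. If K is a record, Lemma 3.1 gives some K′ > K with F(μK′,K′) ≤ F(μK,K), and the least such K′ is again a record. Hence there are arbitrarily large records.

We first claim that

(3.9) $\quad F(\mu'L,L)\le F(\mu k,k)$ whenever L is even, k ≥ 2 and μ′ < μ < 0.

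Otherwise, take a sufficiently large record K ≥ k for μ. Then F(μK,K) ≤ F(μk,k) < F(μ′L,L), which is (3.4). For ℓ ≤ K and μℓ < c < 0, we have F(μK,K) ≤ F(μℓ,ℓ) < F(c,ℓ). By the even case of Lemma 3.2, F is divergent. This contradiction proves (3.9).

Now put $L=\ell_1$ and $\mu'=c_1/\ell_1$. Choose μ with $\mu'<\mu<c_0/\ell_0$, and let K be even and sufficiently large. Given a pair with μ < c/ℓ < 0, choose ν strictly between μ and c/ℓ. By (3.9),

$$F(\mu K,K)<F(\nu K,K)\le F(c,\ell).$$

So (3.5) holds for all lengths. Applying it to $(c_0,\ell_0)$ and using (3.8), we get (3.4). By Lemma 3.2, F is divergent, a contradiction. □

**Theorem 3.2.** Let F(c,ℓ) be real-valued, and continuous and strictly increasing in c. Then ties can be broken so that (PA) terminates for every network and initial flow if and only if F(c,ℓ) = ψ(c/ℓ) for a strictly increasing function ψ.

Proof: Sufficiency is Theorem 2.1. Conversely, if termination can be guaranteed, Theorem 3.1 shows that c/ℓ > c′/ℓ′ implies F(c,ℓ) ≥ F(c′,ℓ′). By continuity, pairs with equal means have equal values. Take ψ(μ) = F(2μ,2). □

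**Remark.** Both theorems fail if only ordinary networks are allowed, because there the criterion c/(ℓ−1) always terminates. To see this, let −λ be its current minimum, and give each auxiliary arc its cost plus λ as weight. Every cycle has weight at least λ, with equality exactly for the minimizers.

Cancel a minimizer Q, and let R be a newly created cycle other than the reverse of Q. The arcs of Q and R together split into at least one pair {a,ā}, of weight 2λ, and at least one old cycle. So R has weight at least 2λ. Hence λ never increases, and while it is constant the set of minimizers strictly shrinks. Since λ has finitely many possible values, the algorithm terminates.

In the next section we allow the criterion to see the individual arc costs.

## 4. Analysis of the Primal Algorithm with Selection by Generalized Means

A *profile* is a finite nonempty multiset of real numbers. It is *negative* if its sum is negative. We write P + P′ for the union with multiplicities. The profile of a cycle is the multiset of the costs of its arcs, including the exchange arcs. In this section F is an arbitrary function of negative profiles. On all other profiles we put F = +∞, a new largest value.

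A profile is *normal* if it has the form {x,−x}, or if it contains 0 and has at least three entries. A network is *normal* if every cycle of every auxiliary network has a normal profile. Any network can be made normal by replacing each arc with a path of two arcs, the second of cost 0, through a new vertex whose boundary is fixed at zero.

We call F a *generalized mean* if

(4.1) $\quad \min\{F(P),F(P')\}\le F(P+P')\le\max\{F(P),F(P')\}$

for all normal profiles P and P′ with P negative.

We first extend the main argument of [2] to other arc weights. Let Γ = {0} ∪ {±γ(a) | a ∈ A}, and let h: Γ → **R** satisfy

(4.2) $\quad h(x)+h(-x)>0\qquad(x\in\Gamma).$

An auxiliary arc of cost x has *weight* h(x), and h(P) denotes the sum of h over a profile P. We call Φ *h-optimal* if no cycle has negative weight, and we call a cycle of weight zero *null*. Rule (∗)ₕ is rule (∗) with null cycles in place of minimum-mean cycles.

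For h(x) = x + ε, the next lemma corresponds to Theorem 3.1 and Lemmas 4.1 and 4.2 of [2]. The lexicographic technique goes back to Schönsleben [13] and to Lawler and Martel [9].

**Lemma 4.1.** Suppose that Φ is h-optimal and has a null cycle. Then (∗)ₕ selects a feasible cycle, and canceling it preserves h-optimality. After at most n² + m such cancellations no null cycle remains.

Proof: Since h(0) > 0, a circuit with two consecutive exchange arcs either consists of exchange arcs only or is heavier than some cycle. It therefore has positive weight.

Lower slightly the weights of the arcs that lie on no null cycle. This creates no circuit of negative weight. Shortest distances then give a potential p for which the reduced weight h(x) + p(u) − p(v) of every arc (u,v) of cost x is nonnegative, and is zero exactly on the arcs of null cycles. By following arcs allowed by (∗)ₕ until a vertex repeats, we find a cycle Q that obeys the rule.

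Order V by increasing p, breaking ties by decreasing π, and denote this order by ≺. For a base b, let $R_b(u)$ consist of u and the heads of the exchange arcs leaving u. By (2.2), $V-R_b(u)$ is the largest tight set avoiding u. Let $r_b(u)$ be the ≺-largest vertex of $R_b(u)$.

For $b_0=\partial\Phi$ we have

(4.3) $\quad p(r_{b_0}(u))\le p(u)+h(0).$

Equality holds if and only if some exchange arc leaving u lies on a null cycle. In that case $r_{b_0}(u)$ has the least π among the heads of such arcs.

The exchange arcs of any cycle Q selected by the rule can therefore be written as $(u_i,v_i)$, i = 1,…,k, with $v_i=r_{b_0}(u_i)$ and $v_1\prec\dots\prec v_k$. Let d be the least capacity on Q, and put

$$b_i=b_{i-1}+d(\chi_{v_i}-\chi_{u_i}).$$

The new flow has boundary $b_k$. We show by induction on i that

(i) $b_i\in B$;

(ii) $r_{b_i}(w)\preceq r_{b_{i-1}}(w)$ for all w ∈ V;

(iii) $\tilde c(b_i,u_j,v_j)=\tilde c(b_0,u_j,v_j)$ for all j > i.

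By the induction hypothesis, $\tilde c(b_{i-1},u_i,v_i)\ge d$. This gives (i) and, together with the earlier cases of (ii), shows that $r_{b_{i-1}}(u_i)=v_i$. The set $Z=V-R_{b_{i-1}}(u_i)$ thus contains every vertex above $v_i$. It contains neither $u_i$ nor $v_i$, so it is tight for both $b_{i-1}$ and $b_i$.

For (ii), let $z\succ r_{b_{i-1}}(w)$. The set $Y=V-R_{b_{i-1}}(w)$ contains z but not w. If $v_i\in Y$, then Y remains tight. Otherwise $v_i\preceq r_{b_{i-1}}(w)\prec z$, so z lies in Y ∩ Z, which remains tight. In both cases $z\notin R_{b_i}(w)$.

For (iii), note that $v_j\in Z$, and that intersecting a set with the tight set Z does not increase its slack. For both bases, the minimum in (2.2) may therefore be taken over subsets of Z, where the two bases agree. This completes the induction, and Q is feasible.

By (ii) and (4.3), all exchange arcs of the new network have nonnegative reduced weight. A new residual arc is the reorientation of an arc of Q, so it has positive reduced weight by (4.2). Hence the new flow is h-optimal, and its null cycles use only arcs of reduced weight zero. In particular, the set of residual arcs on null cycles gains no member. By (4.2), this set has at most m members.

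Let q(w) be the least π(z) over the exchange arcs (w,z) on null cycles, with q(w) = n + 1 if there is none. If (w,z) lies on a null cycle after the cancellation, then p(z) = p(w) + h(0) and $z\preceq r_{b_0}(w)$. By (4.3), the old value of q(w) is $\pi(r_{b_0}(w))\le\pi(z)$. Thus no q(w) decreases.

If d is the capacity of an exchange arc $(u_i,v_i)$, then (iii) shows that this arc is absent for $b_i$. Hence $r_{b_k}(u_i)\prec v_i$, and $q(u_i)$ strictly increases. Otherwise a residual arc of Q disappears. These two events can occur at most n² and m times, respectively. □

**Lemma 4.2.** If F is not a generalized mean, there are a graph, costs and a base polyhedron with the following property. For every positive integer U, the network with capacities 0 and U on all arcs is normal, and every execution of (PA) from the zero flow takes at least U iterations.

Proof: The graph is the union of two directed paths, $W_1$ from $v_1$ to $u_1$ and $W_2$ from $v_2$ to $u_2$, whose four ends are distinct. Let $\mathcal D$ consist of the sets that split neither $S=\{v_1,u_2\}$ nor $S'=\{u_1,v_2\}$. Put f(X) = 1 if X contains S but not S′, and f(X) = 0 otherwise. Then b ∈ B means that b vanishes off S ∪ S′, that b(V) = 0, and that 0 ≤ b(S) ≤ 1.

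All flows in an execution are integral, so ∂Φ(S) ∈ {0,1}. Inside S and inside S′ there are exchange arcs in both directions. The other exchange arcs, which we call *crossing arcs*, have capacity 1. They lead from S′ to S if ∂Φ(S) = 0, and from S to S′ otherwise.

Let $Q_i$ be $W_i$ together with $(u_i,v_i)$. As long as all flows are less than U, one of $Q_1,Q_2$ is a feasible cycle. Let P and P′ violate (4.1).

*Case 1: F(P+P′) > max{F(P),F(P′)}.* Both profiles are negative, so both contain 0 and have at least three entries. Take $W_1$ and $W_2$ disjoint, with costs such that $Q_1$ and $Q_2$ have profiles P and P′. Apart from pairs {a,ā}, the only possible cycles without crossing arcs are

$$W_1,\ (u_1,v_2),\ W_2,\ (u_2,v_1),$$

which has profile P + P′, and its reverse.

*Case 2: F(P+P′) < min{F(P),F(P′)}.* Write $P=\{0\}+P_1+P_2$ and $P'=P_1'+P_2'$ with all parts nonempty. Let $W_1$ pass through $v_1,w_1,w_2,w_3,u_1$ and let $W_2$ pass through $v_2,w_3,w_2,w_1,u_2$. The paths are otherwise disjoint. Give the four segments of each path the costs $P_1,P_1',P_2',P_2$, in this order. Then $Q_1$ and $Q_2$ both have profile P + P′.

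Apart from pairs {a,ā}, the only possible cycles without crossing arcs are the four cycles through

$$(v_1,w_1,u_2),\qquad(w_1,w_2),\qquad(w_2,w_3),\qquad(w_3,u_1,v_2),$$

which have profiles P, P′, P′, P, and their reverses.

In both cases the listed cycles have normal profiles. So does every cycle with a crossing arc, since it also has at least two residual arcs. Moreover, $Q_1$ and $Q_2$ are negative and are strictly preferred to each listed cycle traversed forward.

While all flows are less than U, the algorithm therefore cannot stop. The cycle it selects either has a crossing arc, so that d = 1, or increases no flow. The largest flow thus grows by at most 1 per iteration. □

**Theorem 4.1.** For a criterion F on profiles, the following are equivalent.

(1) F is a generalized mean.

(2) On every normal network, ties can be broken so that the number of iterations of (PA) from any initial flow is bounded by a function of n and m alone.

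Proof: Lemma 4.2 shows that (2) implies (1). Assume (1). Let $\mathcal P$ be the set of normal profiles with at most n entries, all from Γ, regarded as vectors in $\mathbf Z^\Gamma_+$. Let $\varphi_1<\dots<\varphi_r$ be the values of F on the negative members of $\mathcal P$. Put $I_0=\emptyset$ and $I_i=\{P\in\mathcal P\mid F(P)\le\varphi_i\}$.

We claim that for each i there is a function $h_i$ on Γ with

(4.4) $\quad h_i(P)<0\ \ (P\in I_i),\qquad h_i(P)>0\ \ (P\in\mathcal P-I_i).$

Otherwise, by Gordan's theorem of the alternative, some profile $P^*$ is both a sum of members of $I_i$ and a sum of members of $\mathcal P-I_i$, with repetitions allowed. Repeated use of (4.1) on the first sum gives $F(P^*)\le\varphi_i$, and in particular $P^*$ is negative. Arrange the second sum with its negative terms first. All its partial sums are then negative and normal, and (4.1) gives $F(P^*)>\varphi_i$. This contradiction proves the claim.

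Define $h_t$ for 0 ≤ t ≤ r by linear interpolation. Every nonnegative member of $\mathcal P$ has positive weight for all t, so (4.2) holds. If $F(P)=\varphi_i$, then $h_t(P)$ has a unique zero t(P), which lies in (i−1, i). It is positive before this zero and negative after it.

Given a nonoptimal flow, let t be the least value of t(P) over the profiles of its negative cycles. The flow is $h_t$-optimal, and its null cycles minimize F. Select one by (∗)ₕ with $h=h_t$. By Lemma 4.1, t never decreases and keeps each value for at most n² + m iterations. The total is at most $(n^2+m)|\mathcal P|\le(n^2+m)(2m+2)^n$. □

Finally, we construct a generalized mean for which this argument gives a polynomial bound. It is defined by an equation, in the manner of Daróczy's deviation means [3], and it interpolates between the rounded costs used in cost scaling [12].

For an integer j put $\rho_j(x)=2^j\lceil x/2^j\rceil$. For $\lambda=(1+t)2^j$ with 0 ≤ t < 1, define

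(4.5) $\quad g_\lambda(x)=(1-t)\rho_j(x)+t\rho_{j+1}(x)+\lambda.$

Since $\rho_{j+1}(x)-\rho_j(x)\in\{0,2^j\}$, this is continuous and strictly increasing in λ > 0. It also satisfies

(4.6) $\quad x+\lambda\le g_\lambda(x)<x+2\lambda.$

For a profile P with ℓ entries and sum c < 0, the equation $g_\lambda(P)=0$ therefore has a unique root λ(P), and

(4.7) $\quad |c|/(2\ell)<\lambda(P)\le|c|/\ell.$

We call −λ(P) the *rounded mean* of P. It satisfies (4.1) because $g_\lambda(P+P')=g_\lambda(P)+g_\lambda(P')$.

For real costs we use the following result of M. X. Goemans.

**Lemma 4.3** (see [11]). Let $w\in\mathbf R^m_+$ and $y_1,\dots,y_k\in\{-1,0,1\}^m$. If $0<y_{i+1}\cdot w\le\frac12\,y_i\cdot w$ for all i < k, then k = O(m log m).

**Theorem 4.2.** Use rule (∗) with the rounded mean in place of the mean. On every network, normal or not, the selected cycles are feasible and the number of iterations is O(n²(n²+m) m log m log n). For integer costs of absolute value at most C, it is also O(n²(n²+m) log(nC)).

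Proof: Let λ be the largest root λ(P) over the profiles of the current negative cycles. By (4.6), $h=g_\lambda$ satisfies (4.2) and gives positive weight to every cycle of nonnegative cost. The flow is h-optimal, and its null cycles are exactly the cycles of least rounded mean. By Lemma 4.1, the selected cycle is feasible, λ never increases, and each value of λ lasts for at most n² + m iterations.

It remains to count the values. For a profile P with ℓ ≤ n entries and $\lambda=(1+t)2^j$, (4.5) gives

$$g_\lambda(P)=2^j(\alpha+t\beta),$$

where α and β are integers independent of t, and ℓ ≤ β ≤ 2ℓ. At a root, t is thus a fraction in [0,1) with denominator at most 2n. Each interval $[2^j,2^{j+1})$ consequently contains at most 2n² possible values of λ.

For integer costs, (4.7) gives 1/(2n) < λ ≤ C, so O(log(nC)) intervals occur.

For real costs, the absolute cost of a negative cycle has the form y·w, with w(a) = |γ(a)| and $y\in\{-1,0,1\}^A$. Choose one such number from every second interval that contains any. Lemma 4.3 shows that these numbers meet O(m log m) intervals. By (4.7), the values of λ then meet O(m log m log n) intervals. □
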